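# Relative entropy of the process of moduli for the Ginibre and hyperbolic ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Far from the origin, the moduli of the Ginibre ensemble and the hyperbolic moduli of the hyperbolic ensembles are locally Poisson. We determine how far this approximation extends. On an interval of length $h\to\infty$, the relative entropy with respect to the Poisson process of the same intensity is asymptotic to $\mathfrak c h$, with $\mathfrak c$ explicit. For the Ginibre ensemble, $\mathfrak c=(\zeta(3/2)-1)/(2\sqrt\pi)$, and for an $N\times N$ complex Ginibre matrix the entropy is asymptotic to $\mathfrak c\sqrt N$. We also find the limiting total variation distance on distant intervals of fixed length, and we answer two questions of Bufetov, García-Zelada and Lin.

## 1. Formulation of the results

Our main results, Theorems 1.1 and 1.2, give the exact exponential rate at which the process of moduli separates from a Poisson process as the window of observation grows. They limit any extension of the Poisson limit theorems of Bufetov, García-Zelada and Lin [BGL, Theorems 1.5 and 1.6], which concern windows with a bounded mean number of points.

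We first recall the ensembles and fix notation. The statements follow, and a remark compares them with earlier work.

### 1.1. The Ginibre ensemble

The Ginibre ensemble $\mathcal G$ is the determinantal process on $\mathbb C$ with kernel $e^{z\bar w}$ relative to $\pi^{-1}e^{-|z|^2}dm(z)$. Its process of moduli is $\mathscr M=\{|z|:z\in\mathcal G\}$. By Kostlan's theorem ([Ko], [HKPV, Theorem 4.7.1]), we may take $\mathscr M=\{\rho_n:n\ge0\}$ with the $\rho_n$ independent. The density $p_n$ of $\rho_n$ and the intensity $\lambda=\sum_np_n$ are
$$p_n(x)=\frac{2x^{2n+1}e^{-x^2}}{n!},\qquad \lambda(x)=2x .$$
With this ensemble we associate the following function and its Fourier transform:
$$\kappa(x)=\pi^{-1/2}e^{-x^2},\qquad \hat\kappa(s)=\int e^{isx}\kappa(x)\,dx=e^{-s^2/4}.$$

### 1.2. The hyperbolic ensembles

For $\alpha>0$, the ensemble $\mathcal H_\alpha$ is the determinantal process on the unit disc with kernel $(1-z\bar w)^{-\alpha-1}$ relative to $\frac\alpha\pi(1-|z|^2)^{\alpha-1}dm(z)$. Here $\mathscr M=\{\log\frac{1+|z|}{1-|z|}:z\in\mathcal H_\alpha\}$. The same theorem represents $\mathscr M$ by independent variables $\rho_n$. With $\tau=\tanh(x/2)$,
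$$p_n(x)=b_n\tau^{2n+1}(1-\tau^2)^\alpha,\qquad b_n=\frac{\Gamma(\alpha+n+1)}{\Gamma(\alpha)\,n!},\qquad \lambda(x)=\frac\alpha2\sinh x .$$
In this case we set
$$\kappa(x)=\frac{(2\cosh(x/2))^{-2\alpha-1}}{B(\alpha,\alpha+1)},\qquad \hat\kappa(s)=\frac{|\Gamma(\alpha+\frac12+is)|^2}{\Gamma(\alpha)\Gamma(\alpha+1)} .$$
Strict log-convexity of $\Gamma$ gives $\hat\kappa\le\hat\kappa(0)<1$.

### 1.3. Relative entropy

We write $H(P\,|\,P')=\mathbb E_P\log(dP/dP')$, and $\Pi_\mu$ for the law of the Poisson process with intensity $\mu(x)dx$. For a bounded Borel set $I\subset(0,\infty)$, let $P_I$ be the law of $\mathscr M\cap I$ and $\Pi_I$ the Poisson law on $I$ with intensity $\lambda$. Put
$$L_I=dP_I/d\Pi_I,\qquad H(I)=H(P_I\,|\,\Pi_I).$$
The entropy is finite by (2.2) below. A *Cox law* on $I$ means a mixture of laws $\Pi_\mu$ with $0\le\mu\in L^1(I)$.

Let $Q$ be a positive trace class operator with eigenvalues $\theta_i<1$, and let $g_i$ be independent standard Gaussian variables. Define
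$$L_Q=\prod_i\frac{1}{\sqrt{1-\theta_i}}\exp\Big(-\frac{\theta_ig_i^2}{2(1-\theta_i)}\Big),\qquad \Phi(Q)=\mathbb E[L_Q\log L_Q]=\frac12\sum_{m\ge2}\frac{\operatorname{tr}Q^m}{m}.$$
Thus $L_Q$ is the density, relative to white noise, of the centered Gaussian field with covariance $1-Q$.

Let $T_h$ be the operator on $L^2(0,h)$ with kernel $\kappa(x-y)$. It is positive and of trace class, and $\|T_h\|<1$ because $\hat\kappa<1$ almost everywhere.

### 1.4. Main results

#### 1.4.1. Long intervals

In the next three statements, $I\subset(0,\infty)$ is a bounded interval whose length $|I|$ tends to infinity. Its position is arbitrary.

**Theorem 1.1.** *Fix $\alpha>0$ and consider $\mathcal H_\alpha$. Then*
$$\frac{H(I)}{|I|}\longrightarrow\mathfrak c\qquad\text{and}\qquad \mathbb E_{P_I}\Big|\frac{\log L_I}{|I|}-\mathfrak c\Big|\longrightarrow0,\tag{1.1}$$
*where*
$$\mathfrak c=\frac1{4\pi}\int_{\mathbb R}\big[-\log(1-\hat\kappa(s))-\hat\kappa(s)\big]\,ds .\tag{1.2}$$

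**Theorem 1.2.** *For the Ginibre ensemble, (1.1) holds with*
$$\mathfrak c=\frac{\zeta(3/2)-1}{2\sqrt\pi}=0.4548\ldots$$

For centered discs, the entropy therefore grows like the logarithm of the number of points in the hyperbolic case, and like its square root in the Ginibre case. Changing or randomizing the Poisson intensity cannot improve the approximation.

**Corollary 1.3.** *For either ensemble, the minimum of $H(P_I\,|\,\mathsf C)$ over Cox laws $\mathsf C$ equals $H(I)$. Moreover, for every fixed $\delta\in(0,1)$,*
$$\inf_{B:\,P_I(B)\ge\delta}\ \sup_{\mathsf C}\ \mathsf C(B)=e^{-(\mathfrak c+o(1))|I|}.$$

#### 1.4.2. The transition in total variation

**Theorem 1.4.** *For either ensemble, let $I=(R,R+h_R]$ with $R\to\infty$ and $h_R\to h\in[0,\infty]$. Then*
$$d_{\rm TV}(P_I,\Pi_I)\longrightarrow\begin{cases}0,&h=0,\\ \frac12\mathbb E|L_{T_h}-1|\in(0,1),&0<h<\infty,\\ 1,&h=\infty.\end{cases}$$

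So the Poisson approximation holds throughout the white noise regime of [BGL]. It fails from the scale at which that paper finds a non-trivial covariance.

#### 1.4.3. Finite matrices

Let $P^N$ be the law of the set of moduli of the eigenvalues of an $N\times N$ matrix with independent standard complex Gaussian entries. By [Ko], it is the law of $\{\rho_n:n<N\}$, with $\rho_n$ as in Subsection 1.1. Put $\lambda_N=\sum_{n<N}p_n$, and let $\mathsf B^N$ be the law of a set of $N$ independent points with density $\lambda_N/N$.

**Theorem 1.5.** *As $N\to\infty$,*
$$H(P^N\,|\,\Pi_{\lambda_N})\sim H(P^N\,|\,\mathsf B^N)\sim\frac{\zeta(3/2)-1}{2\sqrt\pi}\sqrt N .$$

#### 1.4.4. The range of the Gaussian limit

Let $f:\mathbb R\to\mathbb R$ be bounded, measurable, compactly supported and not almost everywhere zero. Let $M_f$ be the right endpoint of its essential support. For $a_R>0$, put
$$X_R=\sum_{x\in\mathscr M}f(a_R(x-R)),\qquad \widetilde X_R=\frac{X_R-\mathbb EX_R}{\sqrt{\operatorname{Var}X_R}}.$$
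Section 7 of [BGL] proves asymptotic normality when $a_R\to0$, $R+M_f/a_R\to\infty$ and $f$ has a non-zero left limit at $M_f$. Questions 1 and 2 there ask whether the last hypothesis can be removed in the following cases.

**Theorem 1.6.** *(i) If $a_R=1/R$ and $M_f>-1$, then $\widetilde X_R\to\mathcal N(0,1)$ in law for either ensemble. For $\mathcal H_\alpha$, this also holds if $Ra_R\to0$ and $M_f>0$.*

*(ii) Let any $a_R>0$ with $Ra_R\to0$ be given. For either ensemble, there is an $f$ with $M_f=0$ for which this convergence fails. For $\mathcal G$, there is also such an $f$ with any prescribed $M_f>0$.*

**Remark 1.1.** The case $h=0$ of Theorem 1.4 also follows from Kostlan's theorem and an inequality of Roos [Ro, Proposition 3.1]. The lower bound of Barbour and Hall [BH] shows that the distance does not tend to zero when $h>0$. Fine asymptotics for counts in discs are due to Fenzl and Lambert [FL]. The area laws for entanglement entropy, see [Ab], concern a different quantity.

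The closest work is on permutation mixtures. Han and Niles-Weed [HN] bound their $\chi^2$-divergence from independent samples by a determinant, and Lemma 2.1(a) adapts their use of complex Gaussian variables. Liang and Han [LH] find the worst-case order of the logarithm of this divergence for several growing families. These bounds do not give the constants above. Limits of the type $L_Q$ occur for random permanents in the work of Harchaoui, Liu and Pal [HLP]. We identify the limit through its second moment, following Janson [Ja], and we compute traces as Kac does in [Ka]. The main new step is the conditioning in Subsection 3.2, which shows that dependence between arbitrarily many windows adds no entropy at leading order.

## 2. Lemmas on independent particles

A *system* on $E\subset\mathbb R$ is a countable family of functions $w_n\ge0$ such that $\int_Ew_n\le1$ and $\Lambda=\sum_nw_n$ is integrable. Independently for each $n$, we place one point with sub-probability density $w_n$, or no point with the remaining probability. Let $P$ be the law of the resulting unlabelled configuration.

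For positive integrable $\mu$, the formula for $d\Pi_\Lambda/d\Pi_\mu$ gives
$$H(P|\Pi_\mu)=H(P|\Pi_\Lambda)+\int\Big(\Lambda\log\frac\Lambda\mu-\Lambda+\mu\Big)\le H(P|\Pi_\Lambda)+\int\frac{(\Lambda-\mu)^2}{\mu}.\tag{2.1}$$
Relative entropy is subadditive under independent superposition, since forgetting labels can only decrease it. A single index of mass $a$ has entropy $a+(1-a)\log(1-a)\le a$ relative to its own Poisson process. Hence
$$H(P|\Pi_\Lambda)\le\int\Lambda.\tag{2.2}$$

### 2.1. A lemma of convergence for the likelihood ratio

For a system with $\Lambda>0$, put $L=dP/d\Pi_\Lambda$ and $u_n=w_n/\sqrt\Lambda$. We call $Q=\sum_nu_n\otimes u_n$, acting on $L^2(E)$, the *operator of the system*.

**Lemma 2.1.** *(a) If $\operatorname{tr}Q<\infty$ and $\|Q\|<1$, then $\mathbb E_{\Pi_\Lambda}L^2\le\det(1-Q)^{-1}$.*

*(b) Consider systems indexed by $j$ on a fixed bounded interval. Suppose that*
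$$\inf\Lambda_j\to\infty,\qquad\sup_n\|u_{n,j}\|\to0,\qquad\sup_j\operatorname{tr}Q_j<\infty,$$
*and that $Q_j\to Q$ in Hilbert–Schmidt norm, with $\|Q\|<1$. Then, under $\Pi_{\Lambda_j}$, the variables $L_j$ are eventually bounded in $L^2$ and converge in law to $L_Q$. In particular,*
$$H(P_j|\Pi_{\Lambda_j})\to\Phi(Q),\qquad d_{\rm TV}(P_j,\Pi_{\Lambda_j})\to\tfrac12\mathbb E|L_Q-1|.$$

*Proof.* (a) For real $v$ with $v/\sqrt\Lambda$ bounded, define a function of the configuration by
$$\mathcal E(v)=e^{-\int v\sqrt\Lambda}\prod_x\big(1+v(x)/\sqrt{\Lambda(x)}\big).$$
Then
$$\mathbb E_{\Pi_\Lambda}[\mathcal E(v)\mathcal E(v')]=e^{\langle v,v'\rangle},\qquad \mathbb E_P\mathcal E(v)=G(v):=\prod_n(1+\langle u_n,v\rangle)e^{-\langle u_n,v\rangle}.$$
Let $\xi,\xi'$ be independent white noises on $E$. Set $\omega=(\xi+i\xi')/\sqrt2$, $z_n=\omega(u_n)$ and $Z=\prod_n(1+z_n)e^{-z_n}$. Since $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$, we have
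$$|Z|^2\le e^{\sum|z_n|^2},\qquad\text{while}\qquad \mathbb E\,e^{p\sum|z_n|^2}=\det(1-pQ)^{-1}\quad\text{if }p\|Q\|<1.\tag{2.3}$$
The same bound holds for the partial products.

Differentiating the identity $\mathbb E[e^{\omega(u)}e^{\overline{\omega(v)}}]=e^{\langle u,v\rangle}$ in $u$ gives $\mathbb E[Ze^{\overline{\omega(v)}}]=G(v)$ for finite products. By (2.3) and dominated convergence, this holds for the full product. If $F=\sum c_i\mathcal E(v_i)$ is a finite real combination, Cauchy–Schwarz now yields
$$|\mathbb E_PF|^2\le\mathbb E|Z|^2\sum_{i,i'}c_ic_{i'}e^{\langle v_i,v_{i'}\rangle}=\mathbb E|Z|^2\;\mathbb E_{\Pi_\Lambda}F^2 .$$
So $F\mapsto\mathbb E_PF$ is represented by some $L'\in L^2(\Pi_\Lambda)$ of squared norm at most $\mathbb E|Z|^2$. The finite signed measures $L'\Pi_\Lambda$ and $P$ have the same Laplace functional, so $L'=L$. Thus
$$\mathbb E_{\Pi_\Lambda}L^2\le\mathbb E|Z|^2,\tag{2.4}$$
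and (a) follows from (2.3).

(b) We have $\mathbb E\sum_n|z_{n,j}|^3\le C\sup_n\|u_{n,j}\|\operatorname{tr}Q_j\to0$. Therefore $\log|Z_j|^2+\operatorname{Re}\sum_nz_{n,j}^2\to0$ in probability.

The variable $\operatorname{Re}\sum_nz_{n,j}^2$ is half the difference of the double Wiener integrals of $Q_j$ against $\xi$ and $\xi'$. It therefore converges in $L^2$ to $\frac12\sum_i\theta_i(\xi(e_i)^2-\xi'(e_i)^2)$, where $(\theta_i,e_i)$ are the eigenpairs of $Q$. By (2.3) with $p$ slightly larger than $1$, the $|Z_j|^2$ are uniformly integrable for large $j$. With (2.4), this gives
$$\limsup_j\mathbb EL_j^2\le\prod_i(1-\theta_i^2)^{-1/2}=\mathbb EL_Q^2 .\tag{2.5}$$

Realize $L_Q$ with $g_i=\xi(e_i)$. For bounded $v$,
$$G_j(v)\to e^{-\langle v,Qv\rangle/2}=\mathbb E\big[L_Qe^{\xi(v)-\|v\|^2/2}\big].$$
Take finitely many bounded $v_i$, and put $F=\sum c_ie^{\xi(v_i)-\|v_i\|^2/2}$ and $F_j=\sum c_i\mathcal E_j(v_i)$. Expanding the square and using (2.5), we obtain
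$$\limsup_j\mathbb E(L_j-F_j)^2\le\mathbb E(L_Q-F)^2 .$$
Since $\inf\Lambda_j\to\infty$, we may expand $\log\mathcal E_j(v_i)$ to second order. The central limit theorem and the law of large numbers for Poisson integrals then give $F_j\to F$ in law. Such variables $F$ are dense in the $L^2$ space of $\xi$, so $L_j\to L_Q$ in law. The last two assertions follow by uniform integrability. ∎

### 2.2. Estimates for the two ensembles

From now on, constants may depend on $\alpha$. Put
$$k(x,y)=\sum_np_n(x)p_n(y),\qquad q(x,y)=\frac{k(x,y)}{\sqrt{\lambda(x)\lambda(y)}},\qquad S_n(r)=\mathbb P(\rho_n>r).$$
Let $\mathsf n_x$ be a random index with distribution $p_n(x)/\lambda(x)$. It is negative binomial in the hyperbolic case, and Poisson with mean $x^2$ in the Ginibre case.

**Lemma 2.2.** *(a) We have $q(x,y)\le C\kappa(x-y)$ for all $x,y>0$, and $q(x,y)/\kappa(x-y)\to1$ as $\min(x,y)\to\infty$.*

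*(b) For integers $m\ge1$ and for $x\ge r\ge1$,*
$$\sum_nS_n(r)\big(p_n(x)/S_n(r)\big)^m\le C_m\lambda(x).$$

*(c) There are $r_0\geq1$ and $c>0$ such that, if $r\ge r_0$, $\ell\ge1$ and $F$ is bounded and vanishes on $(r+\ell,\infty)$, then*
$$\frac12\iint_{(r,\infty)^2}(F(x)-F(y))^2k(x,y)\,dx\,dy\ge\frac c{\ell^2}\int_r^\infty F^2\lambda .$$
*In the hyperbolic case the factor $\ell^{-2}$ can be omitted.*

*Proof.* (a) In the hyperbolic case, let $\tau'=\tanh(y/2)$ and $\Psi(s)=(1-s)^{2\alpha+1}\sum b_n^2s^n$. Direct substitution gives
$$q(x,y)=\alpha^{-1}\sqrt{\tau\tau'}\;\Psi(\tau^2\tau'^2)\,\Big[(1+\tau\tau')\cosh\frac{x-y}2\Big]^{-2\alpha-1}.$$
Since $b_n\sim n^\alpha/\Gamma(\alpha)$, the function $\Psi$ is bounded on $[0,1)$ and tends to $\Gamma(2\alpha+1)/\Gamma(\alpha)^2$ at $1$. This gives both claims.

In the Ginibre case, $q(x,y)=2\sqrt{xy}\,e^{-x^2-y^2}I_0(2xy)$, where $I_0$ is the modified Bessel function. The claims follow because $\sqrt{2\pi s}\,e^{-s}I_0(s)$ is bounded and tends to $1$ at infinity.

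(b) Since $S_n(r)\ge S_n(x)$, the sum is at most $\lambda(x)\,\mathbb E[(p_{\mathsf n_x}(x)/S_{\mathsf n_x}(x))^{m-1}]$. In the hyperbolic case $(\log p_n)'\ge-\alpha$, so $p_n(x)/S_n(x)\le\alpha$.

In the Ginibre case $(\log p_n)'\ge-4-2|n-x^2|/x$ on $[x,x+1]$. Hence $p_n(x)/S_n(x)\le C(1+|n-x^2|/x)$. All moments of $|\mathsf n_x-x^2|/x$ are bounded for $x\ge1$, which proves (b).

(c) By (a), $k(x,x+t)\ge c\lambda(x)$ for $x\ge r_0$ and $1\le t\le2$. Let $U_tF=F(\cdot+t)$ act on $L^2((r,\infty),\lambda)$. The left side is at least $c\int_1^2\|F-U_tF\|^2dt$.

As $\lambda$ increases, $U_t$ is a contraction. Also $U_t^{\lceil\ell\rceil}F=0$, so $\|F\|\le\lceil\ell\rceil\,\|F-U_tF\|$. In the hyperbolic case, $\lambda(x-t)\le e^{-t}\lambda(x)$ gives $\|U_t\|\le e^{-1/2}$, and so $\|F\|\le C\|F-U_tF\|$. ∎

We also need the local form of the densities near a large radius $r$. Set
$$\begin{aligned}t_n&=\log(4n+4)-r,&\varphi(x)&=\Gamma(\alpha)^{-1}\exp(-\alpha x-e^{-x})&&\text{for }\mathcal H_\alpha,\\ t_n&=(n-r^2)/(2r),&\varphi(x)&=\sqrt{2/\pi}\,e^{-2x^2}&&\text{for }\mathcal G.\end{aligned}$$
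In both cases $\varphi$ is a positive probability density. Stirling's formula and Scheffé's lemma show that, as $r\to\infty$,
$$p_n(r+x)-\varphi(x-t_n)\to0,\qquad S_n(r)-\int_0^\infty\varphi(s-t_n)\,ds\to0,\tag{2.6}$$
uniformly for bounded $x$ and $t_n$. The number of indices with $t_n\in[0,1]$ is of order $\lambda(r)$. For fixed $x$, the variable $t_{\mathsf n_{r+x}}-x$ converges in law. Its limit is the logarithm of a Gamma$(\alpha+1)$ variable for $\mathcal H_\alpha$, and $\mathcal N(0,1/4)$ for $\mathcal G$.

## 3. Proof of Theorem 1.1 and Theorem 1.2

We treat the two ensembles together. Since $\kappa^{*m}(0)=\frac1{2\pi}\int\hat\kappa^m$, the expression (1.2) equals
$$\mathfrak c=\frac12\sum_{m\ge2}\frac{\kappa^{*m}(0)}m .$$
For $\mathcal H_\alpha$, the numbers $\kappa^{*m}(0)$ decay exponentially. For $\mathcal G$, they equal $(\pi m)^{-1/2}$, which gives the constant of Theorem 1.2. In both cases $\kappa^{*m}(0)\le Cm^{-1/2}$.

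Fix $\ell\ge2$ and let $W=W_r=(r,r+\ell]$. Operators on $L^2(W)$ are identified by translation with operators on $L^2(0,\ell)$.

### 3.1. Entropy calculation for one window

The system $(p_n)$ on $W$ has the operator $Q_r$ with kernel $q$. By Lemma 2.2(a), its trace is bounded and $Q_r\to T_\ell$ in Hilbert–Schmidt norm. By Lemma 2.2(b) with $m=4$,
$$\sum_n\|u_n\|^4\le\ell\int_W\lambda^{-2}\sum_np_n^4\le C\ell^2/\lambda(r)\to0 .$$
Lemma 2.1(b) therefore gives
$$H(W_r)\to\Phi(T_\ell)\qquad(r\to\infty).\tag{3.1}$$

The trace of $T_\ell^m$ is the integral of $\kappa(x_1-x_2)\cdots\kappa(x_m-x_1)$ over $(0,\ell)^m$. Fixing $x_1$ and integrating the other variables shows that $\ell^{-1}\operatorname{tr}T_\ell^m$ is at most $\kappa^{*m}(0)$, and tends to it as $\ell\to\infty$. By dominated convergence,
$$\Phi(T_\ell)/\ell\to\mathfrak c .\tag{3.2}$$

### 3.2. Conditional entropy calculation

To bound the influence of all moduli below $r$ at once, we reveal which particles lie below $r$. Put
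$$\sigma_n=\mathbf 1_{\{\rho_n>r\}},\qquad S_n=S_n(r),\qquad w_n=p_n/S_n .$$
Given $\sigma=(\sigma_n)$, the configuration $\mathscr M\cap W$ comes from the system $(\sigma_nw_n)$. Denote its law by $P^\sigma$, and set $\overline H(r)=\mathbb E\,H(P^\sigma|\Pi_W)$.

Let $V\subset(0,r]$. Given $\sigma$, the configurations in $V$ and $W$ are independent. So the conditional law of $\mathscr M\cap W$ given $\mathscr M\cap V$ is $\mathbb E[P^\sigma\,|\,\mathscr M\cap V]$. The chain rule and convexity of relative entropy yield
$$H(W_r)\le H(V\cup W_r)-H(V)\le\overline H(r).\tag{3.3}$$

**Lemma 3.1.** *With $C$ independent of $\ell$,*
$$\limsup_{r\to\infty}\overline H(r)\le\mathfrak c\,\ell+C\ell^{2/3}\log\ell .$$

*Proof.* Put $\Lambda=\sum\sigma_nw_n$ and $K(x,y)=\sum\sigma_nw_n(x)w_n(y)$. The conditional system has the operator $Q^\sigma$ with kernel $K(x,y)/\sqrt{\Lambda(x)\Lambda(y)}$. We have
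$$\mathbb E\Lambda=\lambda,\qquad \mathbb EK(x,y)=\bar k(x,y):=\sum_n\frac{p_n(x)p_n(y)}{S_n}.$$
Let $A_r$ be the operator on $L^2(W)$ with kernel $\bar k(x,y)/\sqrt{\lambda(x)\lambda(y)}$. This kernel is uniformly bounded, by Cauchy–Schwarz and Lemma 2.2(b).

*Step 1: the limit of $A_r$.* Since $S_n\le1$, we have $A_r\ge Q_r$ as operators. For $x>r$, Cauchy–Schwarz and Lemma 2.2(b) with $m=3$ give
$$\frac{\operatorname{Var}\Lambda(x)}{\lambda(x)}=\frac{(\bar k-k)(x,x)}{\lambda(x)}=\mathbb E\big[w_{\mathsf n_x}(x)(1-S_{\mathsf n_x})\big]\le C\big(\mathbb E[1-S_{\mathsf n_x}]\big)^{1/2}.$$
Because $\lambda$ increases, Lemma 2.2(a) gives
$$\mathbb E[1-S_{\mathsf n_x}]=\int_0^r\frac{k(x,s)}{\lambda(x)}\,ds\le\int_0^rq(x,s)\,ds\le C\int_{x-r}^\infty\kappa .$$
The right side decays at least exponentially in $x-r$. So, with $C$ independent of $r$ and $\ell$,
$$\mathbb E\int_W\frac{(\Lambda-\lambda)^2}{\lambda}=\operatorname{tr}(A_r-Q_r)\le C.\tag{3.4}$$

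Next, $\int_r^\infty\bar k(x,y)\,dy=\lambda(x)$ and $\bar k\ge k$ pointwise. For bounded $F$ supported in $W$ and $u=F\sqrt\lambda$, Lemma 2.2(c) therefore gives
$$\langle u,(1-A_r)u\rangle=\frac12\iint_{(r,\infty)^2}(F(x)-F(y))^2\,\bar k(x,y)\,dx\,dy\ge c\ell^{-2}\|u\|^2.$$

Finally, fix $x,y\in(0,\ell]$ and write
$$\bar k(r+x,r+y)/\lambda(r+x)=\mathbb E\,w_{\mathsf n_{r+x}}(r+y).$$
The variable under the expectation converges in law, by (2.6) and the convergence of $t_{\mathsf n_{r+x}}$. It is bounded in $L^2$, by Hölder's inequality and Lemma 2.2(b). Its expectation therefore converges, and so does $\lambda(r+x)/\lambda(r+y)$.

By bounded convergence, $A_r$ has a Hilbert–Schmidt limit $A$. The preceding bounds pass to the limit:
$$T_\ell\le A\le1-c\ell^{-2},\qquad\operatorname{tr}(A-T_\ell)\le C.\tag{3.5}$$

*Step 2: concentration.* In this step only, constants may depend on $\ell$. Let $\nu=\lambda(r)$, so that $\lambda\asymp\nu$ on $W$.

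By (2.6), there are at least $c\nu$ indices with $S_n\ge c$ and $\inf_Ww_n\ge c$. By Hoeffding's inequality, the event $\mathcal A=\{\inf_W\Lambda\ge c'\nu\}$ has probability at least $1-e^{-c'\nu}$ for some $c'>0$.

For even $m$, Rosenthal's inequality gives
$$\mathbb E\Big|\sum(\sigma_n-S_n)a_n\Big|^m\le C_m\Big[\Big(\sum S_na_n^2\Big)^{m/2}+\sum S_n|a_n|^m\Big].$$
Apply it with $a_n=w_n(x)$ and with $a_n=w_n(x)w_n(y)$. By Lemma 2.2(b), the $m$-th moments of $(\Lambda-\lambda)(x)$ and $(K-\bar k)(x,y)$ are $O(\nu^{m/2})$, uniformly in $x,y\in W$.

On $\mathcal A$, we have
$$|Q^\sigma(x,y)-A_r(x,y)|\le\frac C\nu\Big(|K-\bar k|(x,y)+|\Lambda-\lambda|(x)+|\Lambda-\lambda|(y)\Big).$$
Also on $\mathcal A$, the functions $u_n^\sigma=\sigma_nw_n/\sqrt\Lambda$ satisfy
$$\sup_n\|u_n^\sigma\|^{2m}\le C\nu^{-m}\sum_n\sigma_n\int_Ww_n^{2m},$$
and the right side has mean $O(\nu^{1-m})$.

Let $\mathcal B\subset\mathcal A$ be the event on which
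$$\|Q^\sigma-A_r\|_{\rm HS},\qquad|\operatorname{tr}Q^\sigma-\operatorname{tr}A_r|,\qquad\sup_n\|u_n^\sigma\|$$
are all at most $\nu^{-1/4}$. Markov's inequality with $m$ large gives $\mathbb P(\mathcal B^c)=O(\nu^{-4})$.

Lemma 2.1(b) applies along every sequence of pairs $(r,\sigma)$ with $r\to\infty$ and $\sigma\in\mathcal B$. Hence $H(P^\sigma|\Pi_\Lambda)\to\Phi(A)$ uniformly on $\mathcal B$. On the complement, (2.2) and Cauchy–Schwarz give
$$\mathbb E\big[\mathbf 1_{\mathcal B^c}H(P^\sigma|\Pi_\Lambda)\big]\le C\nu\,\mathbb P(\mathcal B^c)^{1/2}\to0 .$$
Thus $\mathbb E\,H(P^\sigma|\Pi_\Lambda)\to\Phi(A)$.

*Step 3: the value of $\Phi(A)$.* By Step 2, (2.1) and (3.4), we have $\limsup\overline H(r)\le\Phi(A)+C$, with $C$ independent of $\ell$.

Telescoping $A^m-T_\ell^m$ and using (3.5) gives $\operatorname{tr}A^m\le\ell\kappa^{*m}(0)+Cm$. We use this bound for $m\le m_0$. For $m>m_0$ we use $\operatorname{tr}A^m\le\|A\|^{m-m_0}\operatorname{tr}A^{m_0}$. This yields
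$$2\Phi(A)\le2\mathfrak c\,\ell+Cm_0+C\big(\ell m_0^{-1/2}+m_0\big)\log\frac1{1-\|A\|}.$$
The logarithm is at most $C\log\ell$ by (3.5). Taking $m_0=\lceil\ell^{2/3}\rceil$ proves the lemma. ∎

### 3.3. Summation over windows and conclusion of the proof

Let $0<\varepsilon<\mathfrak c$. By (3.1), (3.2) and Lemma 3.1, we can fix $\ell$ and then $r_1$ so that
$$(\mathfrak c-\varepsilon)\ell\le H(W_r)\le\overline H(r)\le(\mathfrak c+\varepsilon)\ell\qquad(r\ge r_1).\tag{3.6}$$
By Lemma 2.1(b), we may also assume that the $L_{W_r}$, $r\ge r_1$, have bounded second moments under the Poisson laws.

Divide $I\cap(r_1,\infty)$ into consecutive windows $W^1,\dots,W^J$ of length $\ell$ and a shorter remainder. The function $H(\cdot)$ is increasing under inclusion. Iterating (3.3), we get
$$(\mathfrak c-\varepsilon)(|I|-r_1-\ell)\le\sum_iH(W^i)\le H(I)\le H((0,r_1])+(\mathfrak c+\varepsilon)(|I|+\ell).\tag{3.7}$$
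This proves the first limit in (1.1).

For the second limit, all expectations are under $P_I$. Put $Y_i=\log L_{W^i}$. Since $x\log^2x\le C(1+x^2)$, the $Y_i$ are bounded in $L^2$.

Let $r\to\infty$ and $r'-r\to\infty$, and identify $W_r\cup W_{r'}$ with $(0,2\ell]$ by translating each piece. The argument of Subsection 3.1 applies, with limiting operator $T_\ell\oplus T_\ell$. The mutual information of the two windows is therefore
$$H(W_r\cup W_{r'})-H(W_r)-H(W_{r'})\longrightarrow\Phi(T_\ell\oplus T_\ell)-2\Phi(T_\ell)=0 .$$
So, for every $\eta>0$, all but $O_\eta(J)$ pairs $(W^i,W^j)$ have mutual information at most $\eta$.

Truncate each $Y_i$ at $\pm b$. This changes it by $O(1/b)$ in $L^1$. By Pinsker's inequality, the truncated variables have covariance $O(b^2\sqrt\eta)$ outside the exceptional pairs. Letting $J\to\infty$, then $\eta\to0$, then $b\to\infty$, we obtain
$$\mathbb E\Big|\sum_i(Y_i-H(W^i))\Big|=o(|I|).$$

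It remains to control $\Delta=\log L_I-\sum_iY_i$. Since $\mathbb Ee^{-\Delta}\le\mathbb E_{\Pi_I}\prod_iL_{W^i}=1$, the negative part of $\Delta$ has mean at most $1$. By (3.7),
$$\mathbb E|\Delta|\le H(I)-\sum_iH(W^i)+2\le2\varepsilon|I|+O(1).$$
Altogether, $\mathbb E\big|\log L_I-\mathfrak c|I|\big|\le3\varepsilon|I|+o(|I|)$. As $\varepsilon$ is arbitrary, Theorems 1.1 and 1.2 follow. ∎

## 4. Proof of Corollary 1.3 and Theorem 1.4

### 4.1. Proof of Corollary 1.3

Let $0\le\mu\in L^1(I)$ and put $y_n=\int_Ip_n(\mu/\lambda-1)\ge-1$. Then
$$\mathbb E_{\Pi_\mu}L_I=\mathbb E_{P_I}\Big[e^{\int_I(\lambda-\mu)}\prod_x\frac{\mu(x)}{\lambda(x)}\Big]=\prod_n(1+y_n)e^{-y_n}\le1 .$$
Hence $\mathbb E_{\mathsf C}L_I\le1$ for every Cox law. The variational inequality for relative entropy gives
$$H(P_I|\mathsf C)\ge\mathbb E_{P_I}\log L_I-\log\mathbb E_{\mathsf C}L_I\ge H(I),$$
with equality for $\mathsf C=\Pi_I$.

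By (1.1), the event $\{L_I\ge e^{(\mathfrak c-\varepsilon)|I|}\}$ has $P_I$-probability tending to $1$. By Markov's inequality, its probability under any Cox law is at most $e^{-(\mathfrak c-\varepsilon)|I|}$. Conversely, if $P_I(B)\ge\delta$, then
$$\Pi_I(B)\ge e^{-(\mathfrak c+\varepsilon)|I|}P_I\big(B\cap\{L_I\le e^{(\mathfrak c+\varepsilon)|I|}\}\big)\ge(\delta-o(1))e^{-(\mathfrak c+\varepsilon)|I|}.$$
These two bounds give the second assertion. ∎

### 4.2. Proof of Theorem 1.4

Let $Q$ be the operator of the system $(p_n)$ on $I$. If $h=0$, then $\operatorname{tr}Q\le Ch_R\to0$ by Lemma 2.2(a). Lemma 2.1(a) then gives $\mathbb E_{\Pi_I}(L_I-1)^2\to0$.

If $0<h<\infty$, identify $I$ with $(0,h]$ by an affine map. As in Subsection 3.1, Lemma 2.1(b) applies with limit $T_h$. The limiting distance lies in $(0,1)$ because $L_{T_h}$ is positive and not constant.

The case $h=\infty$ follows from Corollary 1.3. ∎

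## 5. Proof of Theorem 1.5 (finite matrices)

The law $\mathsf B^N$ is $\Pi_{\lambda_N}$ conditioned on having $N$ points. The two entropies therefore differ by $\log(N!\,e^N/N^N)=O(\log N)$, and it suffices to treat $\Pi_{\lambda_N}$.

### 5.1. The bulk

Fix $\ell$, and let $r\to\infty$ and $\sqrt N-r\to\infty$. By Chebyshev's inequality, $\mathbb P(\mathsf n_x\ge N)\to0$ uniformly for $x\in W_r$. So $\lambda_N/\lambda\to1$ uniformly on $W_r$. The indices $n\ge N$ contribute to $k(x,y)$ and $\bar k(x,y)$ at most
$$\lambda(x)\,\mathbb E[w_{\mathsf n_x}(y);\,\mathsf n_x\ge N]=o(\nu),$$
by the $L^2$ bound in Step 1 of Lemma 3.1.

Deleting these indices thus leaves the limits $T_\ell$ and $A$ unchanged. It retains all indices with $t_n\in[0,1]$. It can only decrease $\operatorname{Var}\Lambda$ and the sums in Rosenthal's inequality. Hence the proofs of (3.1) and Lemma 3.1 apply to the truncated system.

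Consequently, for each $\varepsilon$ there are $\ell$ and $r_1$ such that (3.6) holds for the truncated system whenever $r_1\le r\le\sqrt N-r_1$. From now on, let $r=\sqrt N-r_1$. As in (3.7), the entropy on $(0,r]$ lies between $(\mathfrak c-\varepsilon)\sqrt N-O(1)$ and $(\mathfrak c+\varepsilon)\sqrt N+O(1)$. This proves the lower bound.

### 5.2. The edge

By the argument for (3.3), it remains to show that the mean relative entropy on $(r,\infty)$, given $\sigma$, is $o(\sqrt N)$. Fix $b\ge1$ and split the indices $n<N$ according to whether $t_n<-b$. Split the Poisson process in the same way. By subadditivity, we may estimate the two groups separately.

An index in the first group contributes at most
$$\mathbb E[S_n-\sigma_n\log S_n]=S_n\big(1+\log(1/S_n)\big)\le2\sqrt{S_n}.$$
Here $S_n=\mathbb P(\mathrm{Poisson}(r^2)\le n)\le e^{-2t_n^2}$. The whole group thus contributes at most $Ce^{-b}\sqrt N$.

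For the second group $\mathcal J$, constants may depend on $b$ and $r_1$. If $n,m\in\mathcal J$, then $N-n=O(\sqrt N)$, $S_n\ge c$, and
$$\int_0^\infty\frac{p_n^2}{p_m}=\frac{m!\,(2n-m)!}{(n!)^2}\le C.\tag{5.1}$$
So the probability densities $w_n$ on $(r,\infty)$ satisfy $\int w_n^2/w_m\le D$ for a constant $D$.

We use the following consequence of [HN, Theorem 1.2(3)]. Suppose that $M$ independent points have densities satisfying $\int w_n^2/w_m\le D$ for all $n,m$, and list them in uniformly random order. Then their law has $\chi^2$-divergence at most $D^D-1$ from the law of $M$ independent points with the average density. In particular, the relative entropy is at most $D\log D$.

Apply this to the $M\le N$ indices $n\in\mathcal J$ with $\sigma_n=1$, and let $\Lambda=\sum_{\mathcal J}\sigma_nw_n$. The entropy of these points relative to $\Pi_\Lambda$ is at most
$$D\log D+\log(M!\,e^M/M^M)=O(\log N).$$
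The reference intensity of this group is $\mu=\sum_{\mathcal J}p_m$. By convexity, $1/\mu\le|\mathcal J|^{-2}\sum_{\mathcal J}1/p_m$. By (5.1), the correction in (2.1) therefore has mean at most
$$\sum_{n\in\mathcal J}\int\frac{p_n^2}{S_n\mu}=O(1).$$

The edge thus contributes at most $Ce^{-b}\sqrt N+O(\log N)$. Letting $N\to\infty$, then $b\to\infty$, then $\varepsilon\to0$ proves Theorem 1.5. ∎

## 6. Proof of Theorem 1.6

The variable $X_R$ is a sum of independent, uniformly bounded terms. By Lindeberg's theorem, $\widetilde X_R\to\mathcal N(0,1)$ whenever $\operatorname{Var}X_R\to\infty$.

### 6.1. Variance calculation for part (i)

Put $F(x)=f(a_R(x-R))$, so that $\operatorname{Var}X_R=\frac12\iint(F(x)-F(y))^2k(x,y)\,dx\,dy$. In both hyperbolic cases, Lemma 2.2(c) gives
$$\operatorname{Var}X_R\ge c\int_{r_0}^\infty F^2=\frac c{a_R}\int_{a_R(r_0-R)}^\infty f^2\longrightarrow\infty .$$

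For the Ginibre ensemble and a bounded compactly supported $g:\mathbb C\to\mathbb R$, the determinantal variance formula and Plancherel's theorem give
$$\operatorname{Var}\sum_{z\in\mathcal G}g(z/R)=\frac1{4\pi^3}\int_{\mathbb R^2}|\hat g(s)|^2R^2\big(1-e^{-|s|^2/4R^2}\big)\,ds\ \uparrow\ \frac1{4\pi}\|\nabla g\|_2^2\tag{6.1}$$
as $R\uparrow\infty$. The limit is infinite when $g\notin H^1$.

For $a_R=1/R$, take $g(z)=f(|z|-1)$, which is non-zero because $M_f>-1$. If $g\notin H^1$, Lindeberg's theorem applies. If $g\in H^1$, we use the theorem of Rider and Virág [RV, Theorem 1]: for $g\in H^1\cap L^1$, the centered sum $\sum g(z/R)$ converges in law to $\mathcal N(0,\|\nabla g\|_2^2/4\pi)$. Together with (6.1), this proves (i).

### 6.2. The examples for part (ii)

We choose $R_j\uparrow\infty$ inductively, with $R_1$ large, and write $a_j=a_{R_j}$ and $\beta_j=a_jR_j$. Since $Ra_R\to0$, we can arrange that
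$$\beta_{j+1}<\beta_j/4,\qquad\int_{R_j-\beta_{j+1}/a_j}^{R_j}\lambda\le\frac1j .$$
Let $I_j$ be the interval with left endpoint $R_j/2$ and $\int_{I_j}\lambda=1$. Then $|I_j|\to0$, and
$$E_j:=a_j(I_j-R_j)\subset[-\beta_j/2,-\beta_j/4].$$
Let $f$ be the indicator of $\bigcup_jE_j$. It satisfies $M_f=0$.

Take $R=R_j$. Every argument $a_j(x-R_j)$ exceeds $-\beta_j$, so the sets $E_i$ with $i<j$ contribute nothing. The sets with $i>j$ contribute a count whose mean and variance are at most $1/j$. The set $E_j$ contributes $\#(\mathscr M\cap I_j)$.

By Theorem 1.4, this last count converges in law to a Poisson variable $\mathsf P$ of mean $1$. Its variance is $1-\iint_{I_j^2}k=1-O(|I_j|)$, by Lemma 2.2(a). Hence $\widetilde X_{R_j}\to\mathsf P-1$ in law, which is not Gaussian.

Finally, consider $\mathcal G$ and let $M>0$. Take a smooth function $\psi$ with support $[M/2,M]$. By (6.1), the statistic associated with $\psi$ at $R=R_j$ has variance at most
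$$\frac12\int\psi'(y)^2(y+\beta_j)\,dy=O(1).$$
So the normalized statistics of $f+\varepsilon\psi$ and of $f$ differ by $O(\varepsilon)$ in $L^2$, uniformly for large $j$. The law of $\mathsf P-1$ is at positive Lévy–Prokhorov distance from $\mathcal N(0,1)$. For small fixed $\varepsilon>0$, the central limit theorem therefore fails for $f+\varepsilon\psi$, whose essential support has right endpoint $M$. ∎

## References

[Ab] L. D. Abreu, *Entanglement entropy and hyperuniformity of Ginibre and Weyl–Heisenberg ensembles*. arXiv:2305.06336.

[BH] A. D. Barbour, P. Hall, *On the rate of Poisson convergence*. Math. Proc. Cambridge Philos. Soc. 95 (1984), 473–480.

[BGL] A. I. Bufetov, D. García-Zelada, Z. Lin, *Fluctuations of the process of moduli for the Ginibre and hyperbolic ensembles*. arXiv:2202.11687.

[FL] M. Fenzl, G. Lambert, *Precise deviations for disk counting statistics of invariant determinantal processes*. arXiv:2003.07776.

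[HN] Y. Han, J. Niles-Weed, *Approximate independence of permutation mixtures*. arXiv:2408.09341 (numbering of the September 2024 version).

[HLP] Z. Harchaoui, L. Liu, S. Pal, *Asymptotics of entropy-regularized optimal transport via chaos decomposition*. arXiv:2011.08963.

[HKPV] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Zeros of Gaussian analytic functions and determinantal point processes*. University Lecture Series 51, American Mathematical Society, 2009.

[Ja] S. Janson, *Random regular graphs: asymptotic distributions and contiguity*. Combin. Probab. Comput. 4 (1995), 369–405.

[Ka] M. Kac, *Toeplitz matrices, translation kernels and a related problem in probability theory*. Duke Math. J. 21 (1954), 501–509.

[Ko] E. Kostlan, *On the spectra of Gaussian matrices*. Linear Algebra Appl. 162/164 (1992), 385–388.

[LH] Y. Liang, Y. Han, *Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions*. arXiv:2509.12584.

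[RV] B. Rider, B. Virág, *Complex determinantal processes and $H^1$ noise*. Electron. J. Probab. 12 (2007), 1238–1257.

[Ro] B. Roos, *Refined total variation bounds in the multivariate and compound Poisson approximation*. arXiv:1509.04167.
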